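# Approximative learning without σ-additivity

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A model of learning should draw a line between classes of functions that can be learned and classes that cannot. For functions from $\mathbb N$ to $\mathbb N$, the statistical model draws it in one of two extreme places. If the number of examples needed for a given accuracy may depend on the distribution, one algorithm approximates all total functions, computable or not. If it may not, a class of $\{0,1\}$-valued functions must have finite VC-dimension. Menzel and Stephan end their study of inductive and approximative learning with this dilemma [12, Remark 5.9]. They suggest that finitely additive measures might offer a way out, and that the combination with inductive inference would then deserve a new look.

We carry out this programme. A finitely additive probability is called a *charge*. We keep the notion of approximation from [12], whose bounds may depend on the distribution but not on the target, and let it range over all charges. There are three main results.

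- **The dilemma disappears.** A class of functions from $\mathbb N$ to $\mathbb N$ is approximable iff it is countable and has a combinatorial property which we call *tameness* (Theorem 3.7). For $\{0,1\}$-valued functions, tameness means that the class contains no infinite independent sequence. The new line is thus that of Rosenthal's $\ell^1$-theorem [15], and it lies strictly between the two extremes.
- **One computable learner is best possible.** It approximates whatever any computable learner approximates. This includes every tame class of recursive functions which is $\{0,1\}$-valued or has an arithmetical set of indices (Theorem 4.2). No non-recursive function is computably approximable.
- **Inductive learning can be added.** The same learner identifies *every* recursive function in the limit, with probability 1, under each charge that is positive on points and not σ-additive (Theorem 5.2). From this we determine when Ex- and BC-learning can be combined with approximation (Theorem 5.4).

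Several ingredients come from earlier work. Sampling from a charge follows Dubins and Savage [6], see also [14]. Juhl and Kelly [11] stressed how much probabilistic convergence owes to σ-additivity. In the σ-additive setting, Benedek and Itai [1] characterized learning under a known distribution by total boundedness, and Hanneke, Moran and Thiessen [9] classified the rates for distribution-dependent bounds. Talagrand [16] and van Handel [17] connected uniform laws of large numbers with shattering and independent sequences. Our Proposition 3.4 is a many-valued analogue of Talagrand's theorem.

For infinitely many values, total boundedness is not necessary for learning. We use instead the pseudo-cubes of [3,5] and the recent density theorem of Pabbaraju [13], which builds on [8]. That this theorem gives a linear bound is essential here. The use of large numbers as time bounds in Section 4 recalls Harrington's proof that all recursive functions can be BC-learned up to finitely many errors [4].

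Our notation follows [12]. $\varphi$ is an acceptable numbering, and $\varphi_{e,m}$ is the restriction of $\varphi_e$ to the inputs on which it halts within $m$ steps. REC is the class of total recursive functions. $S$ always denotes a class of total functions from $\mathbb N$ to $\mathbb N$.

Section 2 sets up the model, and Section 3 proves the characterization. Sections 4 and 5 deal with computable learners and with inductive inference, respectively.

## 2 Charges and Approximation

A **charge** is a finitely additive probability $\mu$ defined on all subsets of $\mathbb N$. It is **fair** iff $\mu(\{x\})>0$ for all $x$. Its *mass at infinity*
$$a(\mu)=\inf_t\mu(\{x:x>t\})$$
is zero iff $\mu$ is σ-additive. We fix a fair σ-additive charge $\pi$. Ultrafilters are regarded as $\{0,1\}$-valued charges; they form the compact space $\beta\mathbb N$. By an *ultralimit* of charges we mean their setwise limit along a non-principal ultrafilter, which is again a charge. The **error** of a partial function $h$ for the target $f$ is
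$$D_\mu(h,f)=\mu(\{x:h(x)\uparrow\text{ or }h(x)\downarrow\ne f(x)\}).$$

Examples $(x_1,f(x_1)),(x_2,f(x_2)),\ldots$ are drawn one after the other. Accordingly, a bounded function $G$ of the first $m$ points has the expectation
$$\mathbf E\,G=\int\!\cdots\!\int G(x_1,\ldots,x_m)\,d\mu(x_m)\cdots d\mu(x_1).$$
For σ-additive $\mu$ this is ordinary independent sampling. In general the order of integration matters. We rely on three immediate consequences of the formula.

- **(P1)** Given the past, a block of fresh examples is distributed like an initial block. A bound on a conditional probability that holds for every past also holds unconditionally.
- **(P2)** If $G$ depends only on the cells of a fixed finite partition in which the points lie, then $\mathbf E\,G$ is the expectation for ordinary independent draws of cells. In particular, the Chernoff bound applies to any set fixed before a block is drawn.
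- **(P3)** For every $t$, the maximum of $m$ fresh points is at most $t$ with probability at most $(1-a(\mu))^m$.

**Definition 2.1 (Learner).** A **learner** is a partial map on finite sequences of examples whose domain is closed under initial segments. Its values are partial functions, called *hypotheses*, or the symbol *?*. It is **computable** iff it is partial recursive and gives its hypotheses as $\varphi$-indices. The hypotheses in a run are denoted by $h_0,h_1,\ldots$

**Definition 2.2 (Approximate).** $L$ **approximates $S$ under $\mu$** iff for every $n$ there is a bound $s_{\mu,n}$ such that for all $f\in S$ the following holds with probability greater than $\frac n{n+1}$: $h_n$ appears within $s_{\mu,n}$ examples, and $D_\mu(h_n,f)<\frac1{n+1}$. $L$ approximates $S$ **under charges** iff it does so under every charge.

Note that $L$ is not told $\mu$. It has to find out by testing when a hypothesis is good enough. We separate this task from that of producing candidates.

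**Definition 2.3 (Cover).** A **rule** assigns a hypothesis to every finite sequence of examples. The rules $R_0,R_1,\ldots$ **cover $S$ under $\mu$** iff for every $\epsilon>0$ there is an $m$ such that for all $f\in S$, with probability at least $1-\epsilon$, some $R_i(\sigma_j)$ with $i,j\le m$ has error below $\epsilon$. Here $\sigma_j$ consists of the first $j$ examples.

**Proposition 2.4 (The Testing Algorithm).** *For every sequence of rules there is a learner which approximates $S$ under $\mu$ whenever $\mu$ is σ-additive or the rules cover $S$ under $\mu$.*

*Proof.* Put $\epsilon_n=\frac1{n+1}$. By the Chernoff bound one can compute $k_m$ such that, except with probability $2^{-m}$, a block of $k_m$ fresh examples estimates the errors of $(m+2)^2$ given hypotheses to within $\frac1{4m}$.

The learner works in rounds $n=0,1,\ldots$, and round $n$ produces $h_n$. It consists of stages $m=n+3,n+4,\ldots$ of the following form.

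1. Read a *training block* $\sigma_m$ of $m$ examples, with initial segments $\sigma_j$. The *candidates* are the $R_i(\sigma_j)$ with $i,j\le m$, beginning with $R_0(\sigma_m)$, and the *table*, which is the finite function listed in $\sigma_m$.
2. Read a *test block* of $k_m$ examples. A candidate *passes* iff its empirical error is below $\epsilon_n/2$.
3. If some candidate passes, output the first such one and end the round.

Except with probability $2^{-m}$, every candidate that passes has error below $\epsilon_n$, and every candidate with error below $\epsilon_n/4$ passes. So within any number of stages, round $n$ outputs a hypothesis of error at least $\epsilon_n$ with probability at most $2^{-n-2}\le\epsilon_n/4$.

As $m\to\infty$, the probability that some candidate has error below $\epsilon_n/4$ tends to 1, uniformly in $f\in S$ and in the past. If the rules cover $S$, this is the definition. If $\mu$ is σ-additive, the table will do, since finitely many points carry almost all mass. Hence there is an $s$ such that for all $f\in S$, rounds $0,\ldots,n$ end within $s$ examples with probability greater than $1-\epsilon_n/2$. Take $s_{\mu,n}=s$. $\square$

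## 3 Tame Classes

In this section learners need not be computable.

**Definition 3.1 (Tame).** Let $A_1,\ldots,A_k\subseteq\mathbb N$ be non-empty. A finite non-empty class $F$ is a **pseudo-cube** on these sets iff

- on each $A_i$, any two members of $F$ agree either everywhere or nowhere;
- for all $f\in F$ and $i$, some $g\in F$ differs from $f$ on $A_i$ and agrees with $f$ on all $A_j$ with $j\ne i$.

A **scheme** is a family of non-empty *cells* $A_u\subseteq\mathbb N$, indexed by binary strings, such that $A_{u0}$ and $A_{u1}$ are disjoint subsets of $A_u$. $S$ is **wild** iff there is a scheme such that, for every $k\ge1$, $S$ contains a pseudo-cube on the cells $A_u$ with $|u|=k$. Otherwise $S$ is **tame**.

We begin with the two obstacles to approximation. The first one already concerns a single target.

**Proposition 3.2 (Finitely Many Hypotheses Determine the Target).** *If $L$ approximates $S$ under charges, then $S$ is countable. If $L$ is also computable, then $S\subseteq\mathrm{REC}$.*

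*Proof.* Let $f\in S$. For ultrafilters $p,q$, apply Definition 2.2 with $\mu=(p+q)/2$ and $n=1$. It yields a hypothesis $h$ of $L$ such that $\{x:h(x)=f(x)\}$ belongs to both $p$ and $q$. For fixed $h$, this is an open condition on $(p,q)$. By compactness of $\beta\mathbb N\times\beta\mathbb N$, finitely many hypotheses $g_1,\ldots,g_r$ serve all pairs.

Taking principal ultrafilters, we see that any two of the sets $I(x)=\{i:g_i(x)=f(x)\}$ intersect. Let $Q$ be the finite family of all these sets. Then
$$f(x)=y\iff(\exists I\in Q)(\forall i\in I)\,[g_i(x)\downarrow=y].$$
Since $L$ has only countably many hypotheses, there are only countably many such descriptions. If the $g_i$ are partial recursive, the graph of $f$ is r.e., so $f$ is recursive. $\square$

**Proposition 3.3 (Wild Classes).** *If $S$ is wild, there is a charge under which no learner approximates $S$.*

*Proof.* For each $k$, pick one point from every cell of level $k$ and take the uniform distribution on these points. An ultralimit $\mu$ of these distributions satisfies $\mu(A_u)=2^{-|u|}$.

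Suppose $L$ approximates $S$ under $\mu$, and let $s=s_{\mu,7}$. Let $h$ be $h_7$ if this appears within $s$ examples, and the empty function otherwise. Then $\mathbf E\,D_\mu(h,f)<1/4$ for all $f\in S$.

Take a pseudo-cube $F\subseteq S$ on a level $k\ge1$ with $2^k\ge2s$. After deleting duplicates, its members are distinct on the union of the cells. With probability 1, $x_1,\ldots,x_s$ lie in this union. Fix such points, and let $x$ lie in a cell containing none of them.

Group the members of $F$ by their restrictions to the other cells. Every group has at least two members. These produce the same data and have pairwise different values at $x$. So $h$ errs at $x$ for at least half of the targets in $F$. The points $x$ in question have mass at least $1/2$. Hence the average of $\mathbf E\,D_\mu(h,f)$ over $f\in F$ is at least $1/4$, a contradiction. $\square$

For the converse, the absence of an infinite scheme has to be turned into a quantitative statement. For a finite class $F$, let $d_F(x_1,\ldots,x_m)$ be the largest size of a set $J\subseteq\{1,\ldots,m\}$ such that $F$ contains a pseudo-cube on the singletons $\{x_j\}$, $j\in J$. This is the *DS-dimension* [3,5] of the set of words $(f(x_1),\ldots,f(x_m))$, $f\in F$.

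**Proposition 3.4 (Sublinear Dimension).** *Let $S$ be countable and tame, and let $F$ range over its finite non-empty subclasses. For every charge $\mu$,*
$$\lim_{m\to\infty}\frac1m\sup_F\mathbf E\,d_F(x_1,\ldots,x_m)=0.$$

*Proof.* (a) *Passing to a σ-additive measure.* Let $\Omega\subseteq\{0,1\}^{S\times S}$ be the compact metrizable space of equivalence relations on $S$. For $x\in\mathbb N$, let $\tau(x)\in\Omega$ be the relation "$f(x)=g(x)$". The formula $\lambda(C)=\mu(\tau^{-1}(C))$ defines an additive function on the clopen sets. By compactness it extends to a Borel probability $\lambda$.

Call $(\omega_1,\ldots,\omega_k)\in\Omega^k$ *shattered* iff there is a finite non-empty *witness* $F\subseteq S$ with this property: for all $f\in F$ and $i$, some $g\in F$ is $\omega_j$-equivalent to $f$ exactly for the $j\ne i$. The set $Z_k$ of shattered tuples is open and symmetric, and subtuples of shattered tuples are shattered. Let $d$ denote the largest length of a shattered subtuple. By (P2), $\mathbf E\,d_F\le\int d\;d\lambda^m$ for all $F$.

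Suppose the assertion fails. Then for some $c>0$ and infinitely many $m$ this integral is at least $2cm$, and hence $\lambda^m(\{d\ge cm\})\ge c$.

(b) *A measure under which almost all tuples are shattered.* For such an $m$, draw a tuple from $\lambda^m$ conditioned on $d\ge cm$. Select its first shattered subtuple of length $r=\lceil cm\rceil$, and put the entries in uniformly random order. Let $\rho_{m,k}$ be the law of the first $k$ entries. It is symmetric and concentrated on $Z_k$. If $cm\ge2k$, summing over the possible positions of these entries gives
$$\rho_{m,k}(B)\le\frac1c\cdot\frac{m(m-1)\cdots(m-k+1)}{r(r-1)\cdots(r-k+1)}\,\lambda^k(B)\le\frac1c\Big(\frac2c\Big)^k\lambda^k(B)$$
for all Borel sets $B$.

Thus, for fixed $k$, the densities are bounded in $L^2(\lambda^k)$. By weak compactness and diagonalization, there is a subsequence along which $\rho_{m,k}(B)$ converges for all $k$ and $B$ to $\rho_k(B)$, where $\rho_k$ is a probability absolutely continuous with respect to $\lambda^k$. The $\rho_k$ are symmetric and consistent, and $\rho_k(Z_k)=1$.

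By de Finetti's theorem, there is a probability $\Pi$ on the Borel probabilities of $\Omega$ with $\rho_k=\int\nu^k\,d\Pi(\nu)$ for all $k$. There are only countably many clopen sets. So we can fix a $\nu$ such that $\nu^k(Z_k)=1$ for all $k$, and $\nu(C)=0$ for every clopen $C$ with $\lambda(C)=0$.

(c) *Building a scheme.* We define clopen sets $C_u$ of positive $\nu$-measure, starting with $\Omega$ at the root. Given level $k$, the product of the sets $C_u\times C_u$, $|u|=k$, has positive measure. It therefore contains a shattered tuple $(\omega_{u0},\omega_{u1})_{|u|=k}$ whose entries lie in the support of $\nu$. Let $F$ be a witness, and put
$$C_{ub}=\{\omega\in C_u:\omega\text{ and }\omega_{ub}\text{ coincide on }F\times F\}.$$
These sets are clopen and have positive $\nu$-measure. They are disjoint, because different entries of a shattered tuple induce different relations on a witness.

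Since $\lambda(C_u)>0$, the sets $A_u=\tau^{-1}(C_u)$ are non-empty. They form a scheme, and the above $F$ is a pseudo-cube on its level $k+1$. So $S$ is wild, a contradiction. $\square$

The following is the case $\ell=1$ of [13, Theorem 1].

**Fact 3.5 (Density Theorem).** *Let $W\subseteq\mathbb N^m$ be finite and of DS-dimension at most $d$. Let $W_i$ be the set of words obtained from $W$ by deleting coordinate $i$. Then $\sum_i(|W|-|W_i|)\le d\,|W|$.*

We use it in the one-inclusion method of [5,10]. Examples from a charge are not exchangeable, so the predictor has to be arranged to make (P2) apply.

**Proposition 3.6 (Finite Classes).** *For every finite non-empty list $F$ of total functions there is a rule which, from $m$ examples of any $f\in F$ under any charge, produces a hypothesis of expected error at most*
$$\frac2{m+1}\,\mathbf E\,d_F(x_1,\ldots,x_{m+1}).$$
*If $F$ is given by programs, a program for the hypothesis can be computed from them and the data.*

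*Proof.* Given $x_1,\ldots,x_{m+1}$, let $W$ be the set of words produced by $F$, and put $d=d_F(x_1,\ldots,x_{m+1})$. In a set $W'\subseteq W$, call coordinate $i$ *sensitive* for a word iff another word of $W'$ differs from it at $i$ only. Coordinate $i$ is sensitive for at most $2(|W'|-|W'_i|)$ words. By Fact 3.5, every non-empty $W'$ has a word with at most $2d$ sensitive coordinates.

Remove the words of $W$ one by one, each time taking a word with the fewest sensitive coordinates in the remaining set. Break ties by the first member of $F$ that produces the word. To predict coordinate $i$ from the others, use the last removed word that fits them, or the value 0 if none does. If this prediction is wrong for $f$, then $i$ was sensitive for the word of $f$ at its removal. So at most $2d$ coordinates are predicted wrongly.

The hypothesis maps $x_{m+1}$ to the prediction for the last coordinate. The set of wrongly predicted coordinates depends only on which members of $F$ agree at each point, and it is equivariant under permutations of the points. By (P2), all coordinates have the same probability of a wrong prediction. The bound follows. $\square$

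**Theorem 3.7 (Characterization).** *For every class $S$ of total functions from $\mathbb N$ to $\mathbb N$, the following are equivalent.*

(1) *Some learner approximates $S$ under charges.*

(2) *$S$ is countable and tame.*

*Proof.* (1) ⇒ (2) follows from Propositions 3.2 and 3.3.

(2) ⇒ (1). Write $S=\{f_e:e\in E\}$ with $E\subseteq\mathbb N$. Define a rule on $2m$ examples as follows. Let $t$ be the largest of the first $m$ points. Apply Proposition 3.6 to $F=\{f_e:e\in E,\ e\le t\}$ and the last $m$ examples. On inputs of odd length, or if $F$ is empty, return the zero function.

Let $a(\mu)>0$. By (P3), the target is missing from $F$ with probability at most $(1-a(\mu))^m$, however large its index is. Given a first block for which the target is in $F$, the expected error tends to 0 uniformly, by Propositions 3.4 and 3.6. So this rule covers $S$ under every charge that is not σ-additive. Proposition 2.4 completes the proof. $\square$

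For two values the condition takes a familiar form. We need a counting argument in the manner of [1].

**Proposition 3.8 (Counting).** *Fix $L$, $\mu$, $s$ and $n\ge1$. Consider functions with values in a fixed two-element set and with pairwise $D_\mu$-distance at least $\frac2{n+1}$. Fewer than $2^{s+1}$ of them satisfy the requirement on $h_n$ in Definition 2.2 with the bound $s$.*

*Proof.* Given $x_1,\ldots,x_s$, there are at most $2^s$ possible hypotheses $h_n$. Each has error below $\frac1{n+1}$ for at most one of the functions. So the success probabilities sum to at most $2^s$, while the requirement asks for more than $1/2$. $\square$

A sequence $g_0,g_1,\ldots$ of $\{0,1\}$-valued functions is **independent** iff every binary word of every length $k$ equals $(g_0(x),\ldots,g_{k-1}(x))$ for some $x$. Picking one such $x$ per word and taking an ultralimit of the uniform distributions gives a charge under which the $g_i$ have pairwise distance $1/2$.

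**Corollary 3.9 ($\{0,1\}$-Valued Functions).** *For a class $S$ of $\{0,1\}$-valued functions, the following are equivalent.*

(1) *$S$ is tame.*

(2) *$S$ is totally bounded with respect to $D_\mu$ for every charge $\mu$.*

(3) *$S$ contains no independent sequence.*

*They hold whenever some learner approximates $S$ under all fair charges.*

*Proof.* (1) ⇒ (2). Every countable subclass is approximable by Theorem 3.7, hence totally bounded by Proposition 3.8. So $S$ is totally bounded.

(2) ⇒ (3) was just observed.

(3) ⇒ (1). Suppose a scheme shows that $S$ is wild. Changing one cell at a time in the pseudo-cube of level $k$, we find $f_k,g_k\in S$ which differ on $A_u$, $|u|=k$, exactly if $u$ ends in 1.

Rosenthal's theorem [15] says that every sequence of subsets of a set has a subsequence which converges pointwise or is independent. Extend the functions continuously to $\beta\mathbb N$. As $\mathbb N$ is dense, this creates no independent sequence. So there is an infinite set $K$ along which $f_k(p)$ and $g_k(p)$ converge for every ultrafilter $p$. Take a branch of the scheme whose digits alternate along $K$, and a $p$ containing all its cells. Then $f_k(p)$ and $g_k(p)$ are alternately equal and different, a contradiction.

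The last assertion follows from Proposition 3.8, since $(\mu+\pi)/2$ is fair and $D_\mu\le2D_{(\mu+\pi)/2}$. $\square$

**Example 3.10 (Between the Extremes).** All cells of a scheme are infinite. So the almost-everywhere-0 functions are tame, although their dimension is infinite. The polynomials with coefficients in $\mathbb N$ are tame too, since no two of them agree on a cell. They include the constants and hence are not totally bounded under any charge. On the other hand, the periodic $\{0,1\}$-valued functions are wild, because the binary digits $b_0(x),b_1(x),\ldots$ of $x$ form an independent sequence.

**Example 3.11 (Trees).** The following uses the familiar link between independent sequences and trees, cf. [2]. Let $\mathbb N$ code the finite chains in $\mathbb N^*$ under the prefix order. Put $f_u(x)=1$ if $u$ belongs to the chain $x$, and $f_u(x)=0$ otherwise. Incomparable strings give functions with disjoint supports, while an infinite branch gives an independent sequence. So for a tree $T$, the class $\{f_u:u\in T\}$ is approximable under charges iff $T$ is well-founded.

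Condition (3) of Corollary 3.9 is $\Pi^1_1$. Hence approximability of uniformly recursive $\{0,1\}$-valued classes is $\Pi^1_1$-complete. No arithmetical criterion, such as finiteness of the VC-dimension, can describe it.

## 4 Computable Learners

The testing algorithm cannot be run as it stands, because a candidate may fail to halt on a test point. But a charge that is not σ-additive supplies arbitrarily large time bounds. Moreover, it reveals this by producing more increasing runs than ordinary sampling could.

**Proposition 4.1 (Charges as Oracles).** *There is an algorithm which receives an arithmetical definition of a total function $G$, an argument $z$ and a number $m$. It reads a number of fresh examples depending only on the definition and on $m$, and then returns a value or gives up. For every charge $\mu$ the following holds.*

(a) *A value other than $G(z)$ is returned with probability at most $2^{-m}$.*

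(b) *If $\mu$ is σ-additive, a value is returned with probability at most $2^{-m}$.*

(c) *Otherwise $G(z)$ is returned with probability at least $1-\delta_m$, where $\delta_m$ depends only on $\mu$ and $m$, and $\sum_m\delta_m<\infty$.*

*Proof.* Write $G(z)=y$ as $Q_1y_1\cdots Q_qy_q\,R(z,y,y_1,\ldots,y_q)$ with $R$ recursive, and put $k=m+q+2$. Read $q+1$ groups, each consisting of $k$ blocks of $k$ examples. Give up unless, in every group, the maxima of the blocks strictly increase. Let $t_0,\ldots,t_q$ be the maxima of the groups. Return the least $y\le t_0$ that satisfies the formula with each $y_i$ restricted to $y_i\le t_i$. Give up if there is none.

Call $t_0$ *sufficient* iff $t_0\ge G(z)$. For $i\ge1$, consider the finitely many instances of the unrestricted formula $Q_iy_i\cdots Q_qy_q\,R$ with $y\le t_0$ and $y_j\le t_j$ for $j<i$. Call $t_i$ *sufficient* iff it bounds the least witness or counterexample $y_i$ of each instance that has one. If all $t_i$ are sufficient, downward induction on $i$ shows that the restrictions do not change any truth value. In that case $G(z)$ is returned, provided the maxima increase.

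The threshold for $t_i$ is fixed before group $i$ is drawn. For any fixed $t$, the probability that a group has increasing block maxima, all at most $t$, is at most $1/k!$. This follows from (P2), applied to the partition into $\{0\},\ldots,\{t\}$ and the rest, by permuting the blocks. So the probability that the maxima increase while some $t_i$ is insufficient is at most $(q+1)/k!\le2^{-m}$. This proves (a). For σ-additive $\mu$ the symmetry argument needs no bound $t$, which proves (b).

By (P3), the maxima fail to increase with probability at most $k^2(1-a(\mu))^k$. So (c) holds with $\delta_m=2^{-m}+\sup_{k\ge m}k^2(1-a(\mu))^k$. $\square$

Call $S\subseteq\mathrm{REC}$ **arithmetical** iff $S=\{\varphi_e:e\in E\}$ for an arithmetical set $E$. Examples are the r.e. classes, and the class of all functions that a given machine Ex-learns or BC-learns from their graphs in natural order.

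**Theorem 4.2 (Universal Approximation).** *There is a computable learner $U$ with the following properties.*

(a) *Under every σ-additive charge, $U$ approximates the class of all total functions.*

(b) *For all $S$ and $\mu$, if some computable learner approximates $S$ under $\mu$, then so does $U$.*

(c) *$U$ approximates under charges every tame $S\subseteq\mathrm{REC}$ which is $\{0,1\}$-valued or arithmetical.*

*Proof.* List the arithmetical formulas $\theta_i(\sigma,e)$. Let $R_i(\sigma)$ be the least $e$ with $\theta_i(\sigma,e)$, and 0 if there is none, read as an index. These are the *arithmetical rules*. We arrange that $R_0(\sigma)$ is the least index consistent with $\sigma$.

Consider the testing algorithm for these rules. The decision in step 3 of stage $m$ is an arithmetical function of $n$ and the two blocks, and a definition of this function can be computed from $m$. $U$ calls the algorithm of Proposition 4.1 for it, with parameter $m$. If a value is returned, $U$ acts on it. If the call gives up, $U$ outputs the table if the table passes, and otherwise goes to the next stage.

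Wrong values add at most $2^{-m}$ to the risk of stage $m$. So round $n$ outputs a hypothesis of error at least $\epsilon_n$ with probability at most $\epsilon_n/2$. For σ-additive $\mu$, the table ends the rounds as before. For other $\mu$, the calls succeed with probability tending to 1. The proof of Proposition 2.4 therefore gives (a), and shows that $U$ approximates $S$ under $\mu$ whenever the arithmetical rules cover $S$ under $\mu$.

They do so in (b), because for each $n$ the $n$'th hypothesis of a computable learner is given by an arithmetical rule. In (c), if $S$ is $\{0,1\}$-valued, Corollary 3.9 provides finite $\epsilon$-nets consisting of recursive functions, so the constant rules cover $S$. If $S$ is arithmetical, the rule in the proof of Theorem 3.7 is arithmetical. $\square$

Together with Section 3 we obtain an exact answer for computable learners. Note that it puts no effectiveness condition on the class as a whole.

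**Corollary 4.3 (Computable Approximation).** *A class of $\{0,1\}$-valued functions is approximated under charges by a computable learner iff its members are recursive and it contains no independent sequence. An arithmetical class is so approximated iff it is tame.*

For infinitely many values, some restriction on the class is needed.

**Example 4.4 (Tame but Not Computably Approximable).** *There is a tame $S\subseteq\mathrm{REC}$ which no computable learner approximates under charges.*

*Proof.* Fix $\mu$ under which the digit functions $b_j$ have pairwise distance $1/2$. Let $k$ code the pair $(i,s)$. By Proposition 3.8 there is a $j$ such that, for the target $f_k(x)=2k+b_j(x)$, the $i$'th computable learner violates the requirement on $h_3$ with the bound $s$. So no computable learner approximates $S=\{f_0,f_1,\ldots\}$ under $\mu$. Distinct members of $S$ agree nowhere, hence $S$ is tame. $\square$

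## 5 Combining Inductive Learning with Approximation

A run **BC-learns** $f$ iff it produces infinitely many indices and almost all of them are indices of $f$. It **Ex-learns** $f$ iff, in addition, almost all of them are equal. These are properties of infinite sequences, for which we need a notion of probability 1.

A set $Z$ of infinite sequences is **null** iff for every $\delta>0$ there is a $v:\mathbb N^*\to[0,1]$ such that

- $v$ is below $\delta$ at the empty sequence;
- $v(w)\ge\int v(wx)\,d\mu(x)$ for all $w$;
- every member of $Z$ has an initial segment $w$ with $v(w)=1$.

For σ-additive $\mu$ this is the usual notion, in its supermartingale form. For general charges, countable unions of null sets need not be null. The following version of the Borel–Cantelli lemma survives.

**Proposition 5.1 (Almost All Rounds).** *Let a learner work in rounds, some outcomes of which are called bad. Suppose that, given any past at which round $n$ begins,*

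- *the probability that the round takes more than $s$ examples tends to 0 as $s\to\infty$;*
- *for every $s$, the round ends badly within $s$ examples with probability at most $\gamma_n$.*

*If $\sum_n\gamma_n<\infty$, then with probability 1 all rounds end and only finitely many are bad.*

*Proof.* Choose $n_0$ with $\sum_{n\ge n_0}\gamma_n<\delta/2$. For each past at which round $n$ begins, choose a deadline that is exceeded with probability at most $\delta2^{-n-2}$. The round *fails* iff it exceeds the deadline, or $n\ge n_0$ and it is bad. Failure is decided by boundedly many further examples, and its conditional probability has a bound $\eta_n$ with $\sum_n\eta_n<\delta$.

After a failure put $v=1$. Otherwise, during round $n$, let $v$ be the conditional probability that this round fails plus $\sum_{j>n}\eta_j$, cut off at 1. When the round ends without failure, the new value is at most $\sum_{j>n}\eta_j$. So $v$ satisfies the integral inequality, and the other two requirements are clear. $\square$

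REC is not Ex-learnable from arbitrary presentations [7], nor even BC-learnable [4]. Any positive mass at infinity changes this.

**Theorem 5.2 (All Recursive Functions Identified).** *Let $\mu$ be fair and not σ-additive. Then $U$ Ex-learns every $f\in\mathrm{REC}$ with probability 1, and converges to the least index of $f$.*

*Proof.* Let $e$ be the least index of $f$. There is a finite set $B$ such that every smaller index is wrong or undefined somewhere on $B$. Call a round bad iff its output is not $e$.

If the first training block of round $n$ contains $B$, the first candidate is $e$, and it passes. So the round is bad with probability at most
$$\gamma_n=\sum_{x\in B}(1-\mu(\{x\}))^{n+3}+\delta_{n+3},$$
which is summable. A constant rule covers $\{f\}$, so the first assumption of Proposition 5.1 holds as well. $\square$

**Definition 5.3 (Combining).** Let $T$ be Ex or BC. A computable learner **combines $T$-learning of $S$ with approximation** under a family of charges iff, for every $\mu$ in the family, it approximates $S$ under $\mu$ and $T$-learns every $f\in S$ with probability 1.

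For the fair σ-additive charges, this is [12, Definition 4.1].

**Theorem 5.4 (Ex- and BC-Learning Combined).** *Let $T$ be Ex or BC. $T$-learning of $S$ can be combined with approximation under all fair charges iff*

(1) *it can be so combined under all fair σ-additive charges, and*

(2) *some computable learner approximates $S$ under all fair charges.*

*Proof.* Necessity is immediate. For sufficiency let $M$ witness (1), so that $S\subseteq\mathrm{REC}$. Every finite sequence of examples of an $f\in S$ has positive probability under $\pi$. Hence $M$ is defined on all such sequences.

We change $U$ only in what it does when the call of stage $m$ in round $n$ gives up. Run $M$ on all examples read before the current test block, and let $c_0,c_1,\ldots$ be its hypotheses. Go through those $c_j$ with $n\le j\le m$ which have appeared, and end the round at the first output made as follows.

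- If $c_j<n$ and $\varphi_{c_j,m}$ passes the test, output $c_j$.
- If $c_j\ge n$ and the table passes the test, output an index for the table completed by $\varphi_{c_j}$.

Both tests are decidable, and each output extends the function that was tested. At most $(m+2)^2$ functions are tested altogether, all fixed before the test block. So the bound on the probability of an inaccurate output remains valid.

Let $\mu$ be fair and not σ-additive. By (2), the arithmetical rules cover $S$ under $\mu$. The proofs of Theorems 4.2 and 5.2 then apply unchanged.

Now let $\mu$ be fair and σ-additive, and fix $n$ and $\eta>0$. Choose $j\ge n$ with $\frac1{j+1}<\min(\eta,\epsilon_n/8)$. With probability greater than $1-\eta$, the hypothesis $c_j$ appears within $M$'s bound and has error below $\epsilon_n/8$. For all large $m$, independently of $f$:

- $m$ exceeds this bound and $j$;
- $\mu(dom(\varphi_c)\setminus dom(\varphi_{c,m}))<\epsilon_n/8$ for each of the finitely many $c<n$;
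- the table has error below $\epsilon_n/4$ with probability at least $1-\eta$.

Thus, except with probability $2\eta$, the function tested for $c_j$ has error below $\epsilon_n/4$. Round $n$ goes beyond stage $m$ with probability at most $2\eta+2\cdot2^{-m}$. As in Proposition 2.4, $S$ is approximated, and all rounds end almost surely.

By Proposition 4.1(b) and the ordinary Borel–Cantelli lemma, almost surely only finitely many calls return a value. So almost all outputs come from the two cases above. If $M$ BC-learns $f$, they are correct for large $n$. If $M$ converges to $c$, then for large $n$ only the first case occurs, and the output is $c$. $\square$

**Corollary 5.5 ($\{0,1\}$-Valued Functions Combined).** *Let $S\subseteq\mathrm{REC}$ be $\{0,1\}$-valued, and consider approximation under all fair charges.*

(a) *It can be combined with BC-learning iff $S$ is BC-learnable and contains no independent sequence.*

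(b) *If $S$ is dense in $\{0,1\}^{\mathbb N}$, it can be combined with Ex-learning iff $S$ is contained in an r.e. subclass of $\mathrm{REC}$ and contains no independent sequence.*

*Proof.* By Corollary 3.9 and Theorem 4.2, condition (2) says that $S$ contains no independent sequence. For BC, condition (1) follows from BC-learnability by [12, Theorem 4.3].

Conversely, let $M$ witness (1) for BC. Given $f$ and $n$, enumerate runs of $M$ under a computable fair distribution until finitely many, of total probability above $3/4$, have produced $h_n$. Output a program which searches, on each input, for a value supported by runs of weight above $1/2$. For large $n$, $h_n$ is an index of $f$ with probability above $3/4$, and then this program computes $f$. So $S$ is BC-learnable.

For (b), condition (1) is equivalent to learnability by enumeration by [12, Corollaries 4.7 and 4.9], read for $\{0,1\}$-valued functions. $\square$

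The learner of Theorem 5.4 trusts statistical evidence that the charge is not σ-additive, and on exceptional sequences this evidence misleads it. Our last result shows that such exceptions cannot be avoided. A *valid description* of $f$ is a sequence of examples in which every argument occurs.

**Example 5.6 (Probability 1 Cannot Be Replaced by Certainty).** *There is a tame, Ex-learnable class $S$ of $\{0,1\}$-valued functions such that no computable learner both approximates $S$ under all fair charges and BC-learns its members from all valid descriptions.*

*Proof.* Partition $\mathbb N$ effectively into singletons $\{a_e\}$ and infinite sets $P_e,Q_e$. Let $L_e$ be the $e$'th partial recursive map on sequences of examples. For each $e$ we maintain a finite set $B$, initially $\{a_e\}$, and a sequence $\sigma$ of examples of its characteristic function $\chi_B$, initially empty.

Search for a proper extension $\sigma'$ of $\sigma$ by examples of $\chi_B$, and an $x\in P_e$ not occurring in $\sigma'$, such that $L_e(\sigma')$ is an index of a function with value 0 at $x$. When they are found, add $x$ to $B$. Let the new $\sigma$ be $\sigma'$, followed by $(x,1)$ and the example for the least argument not yet listed. Then repeat.

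If all searches succeed, we obtain a valid description of a recursive $f_e$ on which $L_e$ outputs infinitely many wrong hypotheses. Put $f_e$ into $S$.

If a search fails, put all $\chi_{B\cup\{q\}}$ with $q\in Q_e$ into $S$. Suppose $L_e$ approximates these under $\mu=(\pi+p)/2$, where $p$ is a non-principal ultrafilter containing $P_e$. The sample begins with the arguments of $\sigma$ with some probability $\eta>0$. Choose $n>|\sigma|$ with $\frac1{n+1}<\eta/2$, and then $q$ with $s_{\mu,n}\,\mu(\{q\})<\eta/2$.

With positive probability, the first $s_{\mu,n}$ examples of $\chi_{B\cup\{q\}}$ begin with $\sigma$, avoid $q$, and lead to an $h_n$ of error below $1/2$. This $h_n$ has value 0 at infinitely many points of $P_e$. So the search would have succeeded, a contradiction.

To Ex-learn $S$, wait for an example $(a_e,1)$. Conjecture the program that runs the construction of $f_e$. If a value 1 appears in $Q_e$, conjecture from then on the finite set of positive examples seen.

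Finally, functions belonging to different $e$ have disjoint supports, and each $e$ contributes either one function or only functions of finite support. So $S$ contains no independent sequence. $\square$

**Remark 5.7 (Open Questions).** Theorem 3.7 settles approximation under charges for arbitrary learners. Corollary 4.3 settles it for computable learners and classes that are $\{0,1\}$-valued or arithmetical. For the remaining classes, $U$ is optimal and tameness is not sufficient, but we have no intrinsic description of those which $U$ approximates.

Our positive results also use that examples are drawn successively. A charge has other finitely additive products, and we do not know which classes stay approximable if the learner must succeed for all of them.

## References

1. Gyora M. Benedek and Alon Itai. Learnability with respect to fixed distributions. *Theoretical Computer Science*, 86:377–389, 1991.
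2. Jean Bourgain. On convergent sequences of continuous functions. *Bulletin de la Société Mathématique de Belgique, Série B*, 32:235–249, 1980.
3. Nataly Brukhim, Daniel Carmon, Irit Dinur, Shay Moran, and Amir Yehudayoff. A characterization of multiclass learnability. In *Proceedings of FOCS*, 2022.
4. John Case and Carl Smith. Comparison of identification criteria for machine inductive inference. *Theoretical Computer Science*, 25:193–220, 1983.
5. Amit Daniely and Shai Shalev-Shwartz. Optimal learners for multiclass problems. In *Proceedings of COLT*, 2014.
6. Lester E. Dubins and Leonard J. Savage. *How to Gamble If You Must*. McGraw-Hill, New York, 1965.
7. E. Mark Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.
8. Steve Hanneke, Qinglin Meng, Shay Moran, and Amirreza Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.
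9. Steve Hanneke, Shay Moran, and Maximilian Thiessen. Marginal-nonuniform PAC learnability. In *Advances in Neural Information Processing Systems 38*, 2025.
10. David Haussler, Nick Littlestone, and Manfred K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 115:248–292, 1994.
11. Cory Juhl and Kevin T. Kelly. Realism, convergence, and additivity. In *Proceedings of the Biennial Meeting of the Philosophy of Science Association*, 1994.
12. Wolfram Menzel and Frank Stephan. Inductive versus approximative learning. In *Adaptivity and Learning: An Interdisciplinary Debate*. Springer, Berlin, 2003.
13. Chirag Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
14. Roger A. Purves and William D. Sudderth. Some finitely additive probability. *Annals of Probability*, 4:259–276, 1976.
15. Haskell P. Rosenthal. A characterization of Banach spaces containing $\ell^1$. *Proceedings of the National Academy of Sciences USA*, 71:2411–2413, 1974.
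16. Michel Talagrand. The Glivenko–Cantelli problem. *Annals of Probability*, 15:837–870, 1987.
17. Ramon van Handel. The universal Glivenko–Cantelli property. *Probability Theory and Related Fields*, 155:911–934, 2013.
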